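\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\top}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Av}{Av}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem*{rmq}{Remark}

\title{Sharp Limits to the Overconfidence of Bayesian Kriging\\ on random design sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kriging prediction intervals are routinely applied to deterministic functions, which are not realizations of the assumed Gaussian process. We bound their overconfidence when the design points and the test point are independent and identically distributed.

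The first result holds for every kernel, dimension and function, provided the Kriging equations are nonsingular. Compute the Kriging variance from the first $m$ of the $n$ design points, and estimate the variance parameter with divisor $n-m$. An interval of $q$ standard deviations then misses with probability at most $\eps(q)$, plus an explicit finite-sample term that accounts for the choice of kernel parameters. Here $\eps(q)\sim2q^{-2}\log q$ as $q\to\infty$, which is optimal when $m=o(n)$.

The second result concerns unmodified intervals and holds on logarithmic average over sample sizes. Take a Matérn anisotropic geometric kernel with smoothness $\nu$, a uniform design in dimension $r\geqslant3$, a polynomial trend and any compactly supported prior on the correlation lengths. For every square-integrable function, the mean squared normal score of the full-Bayesian prediction is at most $1+2\nu/r$, and this constant cannot be lowered. The resulting coverage bound also holds for maximum likelihood plug-in intervals.
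\end{abstract}

\section{Introduction}

Kriging replaces an expensive function by a Gaussian process conditioned on a few of its values \cite{Ste99}. Much of its appeal lies in the prediction intervals it provides. They depend on a trend, a variance and a vector $\theta$ of correlation parameters, all unknown. Objective Bayesian treatments of these parameters were developed in \cite{BDOS01,GWB18,Mur18,Mur19}.

Muré \cite{Mur18} tests such intervals on deterministic functions, drawing the design set and the test point uniformly from the unit cube. In dimension $r=7$, with a Matérn kernel of smoothness $\nu=5/2$, he finds that intervals of nominal level 95\% have coverages between 84\% and 96\%. He warns that nothing in the model ties these figures to the nominal level. Emulation of deterministic functions is a main use of Kriging, so one would like to know how low the coverage can be. \medskip

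Published answers are of two kinds. The first kind assumes smoothness and gives rates. Karvonen et al.\ \cite{KWTOS20} show that, once the variance is estimated, standardized errors for Sobolev functions grow at most roughly like $\sqrt n$. Karvonen \cite{Kar21} finds the order of the estimated variance under misspecified smoothness, with unspecified constants. For analytic kernels, Karvonen and Oates \cite{KO26} point to severe overconfidence. The second kind replaces the intervals by conformal ones \cite{Jab24,PV25}. This does not assess the original intervals, and exact validity is lost if $\theta$ is fitted once on the same data \cite{PV25}. \medskip

We show that overconfidence is controlled by a feature of the model that does not involve the emulated function: the speed at which the Kriging variance decreases as points are added.

In Section \ref{Sec:setting} we recall the predictive distribution.

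In Section \ref{Sec:fixed} we prove a finite-sample coverage bound for arbitrary kernels and arbitrary distributions on $\theta$, including the Gibbs reference posterior of \cite{Mur18}. It applies to intervals whose Kriging variance is computed from part of the design set. We show that its dependence on the width is asymptotically optimal when that part is small, and that unmodified intervals admit no bound of this generality.

In Section \ref{Sec:factor} we turn to unmodified intervals, for compact families of kernels whose Kriging variance decreases like $n^{-\kappa}$ (Assumptions \ref{Hyp:compact} and \ref{Hyp:rate}). On logarithmic average over $n$, and for every square-integrable response, full-Bayesian prediction is overconfident in mean square by a factor of at most $1+\kappa$. This value is attained. For Matérn anisotropic geometric kernels on uniform designs in dimension $r\geqslant3$, we have $\kappa=2\nu/r$. With $r=7$ and $\nu=5/2$, nominal 95\% intervals thus have logarithmic average coverage at least 55\%, with no inflation and no smoothness assumption. \medskip

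Several of our tools are borrowed. Section \ref{Sec:fixed} uses the Gaussian perturbation argument for margin bounds \cite{LST02}, Catoni's exponential inequality \cite{Cat07} and priors learned on part of the sample \cite{APS06}. Bounds of the same order are known for large-margin classifiers \cite{LS25}, and \cite{KZSS21} bounds the risk of interpolants when the features are Gaussian. What we add is the normalization by the conditional Kriging variance, the removal of any assumption on the scale of the response, and the exact leading constant. The factor $1+\kappa$ appears in \cite{Mal22}, through a non-rigorous spectral formula, as the noise amplification of kernel interpolation. Section \ref{Sec:factor} uses potential arguments from sequential prediction \cite{CBL06}.

\section{The predictive distribution without the Gaussian assumption} \label{Sec:setting}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent with common distribution $P$ on $\mathcal D\times\R$. Emulating a function $d$ is the case $Y=d(X)$. We write $P(\cdot)$ and $P[\cdot]$ for probability and expectation over the test pair $(X,Y)$, the observations being held fixed. The symbols $\Prob$ and $\E$ refer to all variables. Data-dependent choices are assumed measurable.

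The model consists of a $p$-dimensional space $\F$ of mean functions and of kernels $K_\theta(x,x')=\langle\phi_\theta(x),\phi_\theta(x')\rangle$, $\theta\in\Theta$, where $\phi$ is jointly measurable with values in $\ell^2$. Let $\Sigma_\theta$ be the kernel matrix of $X_1,\dots,X_n$, and $H$ the $n\times p$ matrix of values of a basis of $\F$. For the sample sizes $n\geqslant p$ under consideration, we assume that almost surely $H$ has rank $p$ and every $\Sigma_\theta$ is invertible. The columns of $W$ form an orthonormal basis of the orthogonal complement of the range of $H$.

Let $\|\cdot\|_\theta$ be the norm of the reproducing kernel Hilbert space $\mathcal H_\theta$, and set $|f|_\theta=\min_{g\in\F}\|f-g\|_\theta$. An \emph{interpolant} is a function $f\in\mathcal H_\theta+\F$ with $f(X_i)=Y_i$ for $i\leqslant n$. Define
\[
S_{n,\theta}=y\trans W(W\trans\Sigma_\theta W)^{-1}W\trans y,\qquad
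e^{D_{n,\theta}}=|\Sigma_\theta|\,|H\trans\Sigma_\theta^{-1}H|=|W\trans\Sigma_\theta W|\,|H\trans H|,
\]
where $y=(Y_1,\dots,Y_n)\trans$. We often omit the index $\theta$. A superscript $0$ denotes the Simple Kriging version ($p=0$) of a quantity. \medskip

The following facts are classical \cite{Ste99,Wen05}. The Kriging mean is $s_n(x)=\sum_iw_i(x)Y_i$, where the weights reproduce $\F$ and minimize the Kriging variance $v_n(x)=\|\phi(x)-\sum_iw_i(x)\phi(X_i)\|^2$. Moreover
\begin{gather}
v_n(x)=\sup\{f(x)^2:\ |f|\leqslant1,\ f(X_1)=\dots=f(X_n)=0\}, \label{Eq:dual}\\
|f|^2=S_n+|f-s_n|^2\quad\text{for every interpolant } f, \label{Eq:pyth}\\
S_{n+1}=S_n+\frac{(Y_{n+1}-s_n(X_{n+1}))^2}{v_n(X_{n+1})},\qquad D_{n+1}=D_n+\log v_n(X_{n+1}). \label{Eq:rec}
\end{gather}
Write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel. Then
\begin{equation} \label{Eq:order}
K_{\theta'}\preceq cK_\theta\quad\Longrightarrow\quad v_{n,\theta'}\leqslant c\,v_{n,\theta}\ \text{ and }\ |f|_\theta^2\leqslant c\,|f|_{\theta'}^2 .
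\end{equation}

Give the trend and the variance their reference prior \cite{BDOS01,Mur18}. The integrated likelihood of $\theta$ is proportional to $\exp\{-\frac{n-p}2\ell_n(\theta)\}$, where
\[
\ell_n(\theta)=\log S_{n,\theta}+\frac{D_{n,\theta}}{n-p}.
\]
Given $\theta$, the predictive distribution function at $x$ is $y\mapsto T_{n-p}(t_{n,\theta}(x,y))$. Here $T_k$ is the Student distribution function with $k$ degrees of freedom and
\[
t_{n,\theta}(x,y)=\frac{y-s_{n,\theta}(x)}{\sqrt{S_{n,\theta}\,v_{n,\theta}(x)/(n-p)}}\qquad(0/0:=0).
\]
A null denominator corresponds to a Dirac mass at $s_{n,\theta}(x)$.

\begin{defn}
Let $\Pi_n$ be a distribution on $\Theta$ that depends on the first $n$ observations. The prediction interval $I_n(x)$ is the equal-tailed interval of level $1-\alpha$ of the $\Pi_n$-mixture of these predictive distributions. Its coverage is $\Prob(Y\in I_n(X))$.
\end{defn}

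The full-Bayesian approach takes a posterior for $\Pi_n$, and plug-in approaches take a Dirac mass. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Wallace \cite{Wal59} proved that, for $k\geqslant1$ and $t\in\R$,
\begin{equation} \label{Eq:wallace}
(k-\tfrac12)\log(1+t^2/k)\leqslant\Phi^{-1}(T_k(t))^2\leqslant k\log(1+t^2/k).
\end{equation}
In particular Student tails dominate normal tails, so
\begin{equation} \label{Eq:miss}
y\notin I_n(x)\quad\Longrightarrow\quad\int\bar\Phi(|t_{n,\theta}(x,y)|)\,\Pi_n(d\theta)\leqslant\alpha/2 .
\end{equation}

\section{Coverage at a fixed sample size} \label{Sec:fixed}

\subsection{Arbitrary kernels}

Let $p\leqslant m<n$ and $k=n-m$. Consider the interval
\begin{equation} \label{Eq:delayed}
s_{n,\theta}(x)\pm q\sqrt{S_{n,\theta}\,v_{m,\theta}(x)/k}.
\end{equation}
Its center and its variance estimate use all observations. Only the Kriging variance ignores the last $k$ design points. For $q\geqslant1$, define
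\begin{equation} \label{Eq:eps}
\eps(q)=\frac1{q^2}\min_{c\geqslant0,\ \lambda\geqslant2}\frac{\lambda+(2\sqrt{\log q}+c)^2/2}{(1-e^{-\lambda})\,\Phi(c)}.
\end{equation}
The choice $(c,\lambda)=(0,2)$ gives $\eps(q)\leqslant5(1+\log q)/q^2$. The choice $c=\lambda=(\log q)^{1/4}$ shows that $\eps(q)\sim2q^{-2}\log q$ as $q\to\infty$.

\begin{thm} \label{Thm:universal}
Fix $q\geqslant1$, $\delta\in(0,1)$ and a distribution $\pi$ on $\Theta$, which may depend on the first $m$ observations. With probability at least $1-\delta$, the following holds simultaneously for every distribution $\Pi$ on $\Theta$ and every family $(f_\theta)$ of interpolants of the $n$ observations:
\[
\int P\Big(|Y-f_\theta(X)|>q\,|f_\theta|_\theta\sqrt{v_{m,\theta}(X)/k}\Big)\Pi(d\theta)
\leqslant\eps(q)+\frac3k\Big(\KL(\Pi\|\pi)+\log\frac{2k+1}\delta+2\Big).
\]
\end{thm}

Taking $f_\theta=s_{n,\theta}$ bounds the probability that (\ref{Eq:delayed}) misses, conditionally on the observations. No moment of $Y$ is required, and the constants depend neither on the kernel nor on the dimension. The next result shows what cannot be improved.

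\begin{prop} \label{Prop:optimal}
Take $p=0$, a single kernel and the constant response $Y=1$.
\begin{enumerate}
\item Let $m/n\to\beta<1$, $L>0$ and $q^2<(1-\beta)Le^L$. There are kernels on $(0,1)$, depending on $n$, for which (\ref{Eq:delayed}) misses with probability at least $e^{-L}-o(1)$ under a uniform design.
\item For every $n$ there are a kernel and a design distribution such that $\Prob(|t_n(X,Y)|\leqslant q)\leqslant q/\sqrt n$ for all $q>0$.
\end{enumerate}
\end{prop}

If $q^2=(1-\beta)Le^L$, then $e^{-L}\sim2(1-\beta)q^{-2}\log q$. So $\eps(q)$ is asymptotically optimal for $m=o(n)$, and optimal within a factor $2$ for $m\sim n/2$. By the second assertion, unmodified intervals have no guarantee valid for all kernels. The results of this section are proved in Appendix \ref{App:fixed}.

\subsection{Matérn kernels}

For Matérn kernels (Appendix \ref{App:matern}), the cost of choosing $\theta$ is explicit.

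\begin{cor} \label{Cor:all_theta}
Take a Matérn anisotropic geometric or tensorized kernel on $\R^r$ and set $\Lambda=r(2\nu+1)$. Fix $q\geqslant1$. With probability at least $1-\delta$, for all $\theta\in(0,+\infty)^r$,
\begin{multline*}
P\Big(|Y-s_{n,\theta}(X)|>2q\sqrt{S_{n,\theta}\,v_{m,\theta}(X)/k}\Big)\\
\leqslant\eps(q)+\frac3k\Big(4\sum_{i=1}^r\log(2+\Lambda|\log\theta_i|)+\log\frac{2k+1}\delta+2\Big).
\end{multline*}
\end{cor}

This bound may be evaluated at any estimator of $\theta$, or integrated against the Gibbs reference posterior.

To return to the intervals $I_n$, one only needs to control $v_m(X)/v_n(X)$, a ratio that does not involve the response. We call \emph{standard setting} the case where $X$ is uniform on $\mathcal D=(0,1)^r$, $\F$ consists of polynomials and $\Theta$ is a compact subset of $(0,+\infty)^r$.

\begin{cor} \label{Cor:unmodified}
In the standard setting, take a Matérn anisotropic geometric or tensorized kernel. For every $\eta>0$ there exist $\alpha>0$ and $n_0$ such that $I_n$ has coverage at least $1-\eta$ for every $n\geqslant n_0$, every distribution of $Y$ given $X$ and every choice of $\Pi_n$.
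\end{cor}

The constants so far are too large to be informative at $\alpha=5\%$. The next section addresses this.

\section{The overconfidence factor of the full-Bayesian and plug-in approaches} \label{Sec:factor}

\subsection{Definition}

In this section $\E Y^2<\infty$, and we exclude the trivial case where $Y=g(X)$ almost surely for some $g\in\F$. Then, almost surely, $S_n>0$ for large $n$. The normal score of the prediction of $Y_{n+1}$ is
\[
Z_n=\Phi^{-1}\Big(\int T_{n-p}\big(t_{n,\theta}(X_{n+1},Y_{n+1})\big)\Pi_n(d\theta)\Big),
\]
with $Z_n=0$ as long as $S_n=0$. When $S_n>0$, the interval $I_n(X_{n+1})$ misses $Y_{n+1}$ exactly if $|Z_n|>q_\alpha:=\Phi^{-1}(1-\alpha/2)$.

\begin{defn}
The overconfidence factor and the logarithmic average coverage are
\[
\Omega=\limsup_{N\to\infty}\frac1{\log N}\sum_{p<n\leqslant N}\frac{Z_n^2}n,\qquad
\mathcal C=\liminf_{N\to\infty}\frac1{\log N}\sum_{p<n\leqslant N}\frac{\Prob(Y\in I_n(X))}n .
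\]
\end{defn}

Correct forecasts have independent standard normal scores, hence $\Omega=1$. If the coverage converges as $n\to\infty$, its limit is $\mathcal C$.

\subsection{Main results}

We make two assumptions. Neither involves $Y$.

\begin{hyp} \label{Hyp:compact}
$\Theta$ is a compact metric space and $K_\theta(x,x)\leqslant1$. There is $C$ such that $K_{\theta'}\preceq CK_\theta$ for all $\theta,\theta'$. For every $\eta>0$, $K_{\theta'}\preceq e^\eta K_\theta$ whenever the distance between $\theta$ and $\theta'$ is small enough. The space $\mathcal H_\theta$ contains $\F$, and almost surely its only element vanishing at every $X_i$ is $0$.
\end{hyp}

\begin{hyp} \label{Hyp:rate}
There is $\kappa\geqslant0$ such that, for every $\theta\in\Theta$ and $\beta\in(0,1)$,
\[
\sup_{n\geqslant0,\ x\in\mathcal D}(n+1)^{-\kappa}\,\E\frac1{v^0_{n,\theta}(x)}<\infty,\qquad
\liminf_{n\to\infty}\E\log\frac{v^0_{\lfloor\beta n\rfloor,\theta}(X)}{v^0_{n,\theta}(X)}\geqslant\kappa\log\frac1\beta .
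\]
\end{hyp}

The first step needs neither assumption. It says that, on a random design set, no response has a larger expected $S_n^0$ than the same response multiplied by independent random signs.

\begin{lem} \label{Lem:white}
For every kernel, $\E S_n\leqslant n\,\E[Y^2/v^0_{n-1}(X)]$.
\end{lem}

\begin{proof}
Assume the right side is finite and let $Q=\Sigma^{-1}$. Then $S_n\leqslant\sum_{i,j}Q_{ij}Y_iY_j$, and the diagonal terms have the stated total expectation. The other terms are integrable because $Q_{ij}^2\leqslant Q_{ii}Q_{jj}$.

Fix $X_3,\dots,X_n$. Let $v$ and $\rho$ be the Simple Kriging variance and correlation kernel given these points. Inverting a $2\times2$ Schur complement gives
\[
Q_{12}Y_1Y_2=-\sum_{l\geqslant0}\rho(X_1,X_2)^{2l+1}\frac{Y_1}{\sqrt{v(X_1)}}\frac{Y_2}{\sqrt{v(X_2)}} .
\]
The partial sums are dominated by $|Q_{12}Y_1Y_2|$. Each $\rho^{2l+1}$ is a positive semidefinite kernel by the Schur product theorem. As the two observations are independent and identically distributed, each term of the series has nonnegative expectation. Hence $\E[Q_{12}Y_1Y_2]\leqslant0$.
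\end{proof}

Let $\gamma\geqslant0$ be any number such that $\E S_{n,\theta}=O(n^\gamma)$. By Lemma \ref{Lem:white} and Assumption \ref{Hyp:rate}, \emph{one may always take $\gamma=1+\kappa$}.

\begin{thm} \label{Thm:bayes}
Under Assumptions \ref{Hyp:compact} and \ref{Hyp:rate}, let $\Pi_n$ be the posterior of any fixed prior distribution $\pi$ on $\Theta$. Then $\Omega\leqslant\gamma$ almost surely and $\mathcal C\geqslant1-\gamma/q_\alpha^2$.
\end{thm}

The coverage bound extends to every method that nearly maximizes the likelihood.

\begin{thm} \label{Thm:plugin}
Under Assumptions \ref{Hyp:compact} and \ref{Hyp:rate}, suppose that $\int(\ell_n-\min_\Theta\ell_n)\,d\Pi_n\to0$ in probability. Then $\mathcal C\geqslant1-\gamma/q_\alpha^2$.
\end{thm}

The hypothesis tolerates a loss of $o(n)$ in log-likelihood. It holds for the maximizer of the integrated likelihood (MLE). It also holds for the Maximum A Posteriori (MAP) estimator if the log-prior, which may depend on the design set, is uniformly $o(n)$.

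\begin{prop} \label{Prop:matern}
In the standard setting with $r\geqslant3$, Matérn anisotropic geometric kernels of any smoothness $\nu>0$ satisfy Assumptions \ref{Hyp:compact} and \ref{Hyp:rate} with $\kappa=2\nu/r$. If $Y=d(X)$ with $d$ in the Sobolev space $H^a((0,1)^r)$ and $0\leqslant a\leqslant\nu+r/2$, one may take
\[
\gamma=1+2(\nu-a)/r .
\]
\end{prop}

These bounds on $\Omega$ cannot be lowered, even for known correlation lengths.

\begin{prop} \label{Prop:sharp}
Let $\pi$ be a Dirac mass.
\begin{enumerate}
\item Under Assumptions \ref{Hyp:compact} and \ref{Hyp:rate}, if $Y$ is standard normal and independent of $X$, then $\Omega=1+\kappa$ almost surely.
\item In the setting of Proposition \ref{Prop:matern}, let $0<a<\nu+r/2$. For almost every path $d$ of a centered Matérn process of smoothness $a$, the response $Y=d(X)$ gives $\Omega=1+2(\nu-a)/r$ almost surely.
\end{enumerate}
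\end{prop}

The proofs are in Appendix \ref{App:factor}. To sum up, take $r=7$, $\nu=5/2$ and $\alpha=5\%$ in Proposition \ref{Prop:matern}. Both the full-Bayesian and the MLE plug-in intervals have logarithmic average coverage
\begin{itemize}
\item at least 55\% for every square-integrable function ($\gamma=12/7$);
\item at least 73\% for every function in $H^{5/2}$ ($\gamma=1$);
\item equal to 100\% for every function in $H^6$ ($\gamma=0$).
\end{itemize}

\begin{rmq}
Sharpness is claimed for $\Omega$. The bounds on $\mathcal C$ go through Markov's inequality and need not be attained.
\end{rmq}

\section{Conclusion}

On a random design set, the coverage of Kriging intervals does not rest on the Gaussian assumption alone. For every kernel, computing the Kriging variance from part of the design set gives a finite-sample guarantee. When that variance decreases like $n^{-\kappa}$, unmodified full-Bayesian prediction has worst-case overconfidence factor $1+\kappa$. For Matérn anisotropic geometric kernels this factor tends to $1$ as the dimension grows, which may partly explain the coverages observed in \cite{Mur18}. \medskip

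Section \ref{Sec:factor} has limits. It averages over sample sizes and requires a compact parameter set. We have not verified Assumption \ref{Hyp:rate} for tensorized kernels, nor the hypothesis of Theorem \ref{Thm:plugin} for the Gibbs reference posterior. Those two cases are covered only by Section \ref{Sec:fixed}.

\appendix

\section{Matérn kernels} \label{App:matern}

Set $s=\nu+r/2$. We use the parametrization of \cite{Mur18}. Up to factors depending only on $\nu$ and $r$, the anisotropic geometric and the tensorized correlation kernels have respective spectral densities
\[
\Big(\prod_i\theta_i\Big)\Big(4\nu+\sum_i\theta_i^2\omega_i^2\Big)^{-s}
\qquad\text{and}\qquad
\prod_i\theta_i\,(4\nu+\theta_i^2\omega_i^2)^{-\nu-1/2}.
\]
Suppose $\theta_i'\leqslant\theta_i\leqslant e^h\theta_i'$ for all $i$. Comparing densities gives, in both cases,
\begin{equation} \label{Eq:compare}
cK_\theta\preceq K_{\theta'}\preceq c\,e^{\Lambda h}K_\theta,\qquad c=\prod_i\theta_i'/\theta_i,\quad\Lambda=r(2\nu+1).
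\end{equation}
This is an integrated form of the inequality used in \cite{Mur18} to bound the conditional reference priors.

On the cube, $\mathcal H_\theta$ consists of continuous functions and contains the restrictions of all smooth functions on $\R^r$. In the geometric case it is $H^s$, with an equivalent norm. Together with (\ref{Eq:compare}), this proves Assumption \ref{Hyp:compact} in the standard setting for both kernels.

The next lemma allows us to ignore the trend in estimates of the variance. Let $\mathsf P_n$ be the orthogonal projection of $\mathcal H_\theta$ onto the span of the $K_\theta(\cdot,X_i)$, $i\leqslant n$. By (\ref{Eq:dual}), the Simple Kriging error of $g\in\mathcal H_\theta$ satisfies
\begin{equation} \label{Eq:power}
|g(x)-\mathsf P_ng(x)|^2\leqslant v_n^0(x)\,\|g-\mathsf P_ng\|_\theta^2 .
\end{equation}

\begin{lem} \label{Lem:trend}
Under Assumption \ref{Hyp:compact}, almost surely $v^0_{n,\theta}(x)\leqslant v_{n,\theta}(x)\leqslant(1+o(1))v^0_{n,\theta}(x)$ and $D_{n,\theta}=D^0_{n,\theta}+O(1)$, uniformly in $x$ and $\theta$.
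\end{lem}

\begin{proof}
Let $(g_l)$ be the basis of $\F$. The matrix $A_n=H\trans\Sigma_\theta^{-1}H$ is the Gram matrix of the $\mathsf P_ng_l$. It increases with $n$ and is bounded above and below uniformly in $\theta$ and $n\geqslant p$. This proves the claim about $D_n$.

Next, $v_n=v_n^0+e\trans A_n^{-1}e$ with $e_l=g_l(x)-\mathsf P_ng_l(x)$. The quantity $\|g_l-\mathsf P_ng_l\|_\theta$ is continuous in $\theta$ and decreases to $0$. It does so uniformly by Dini's theorem, and (\ref{Eq:power}) concludes.
\end{proof}

\section{Proofs of section \ref{Sec:fixed}} \label{App:fixed}

\begin{proof}[Proof of Theorem \ref{Thm:universal}]
We condition on the first $m$ observations. Let $\widehat P$ be the empirical distribution of the other $k$. Let $(c,\lambda)$ attain the minimum in (\ref{Eq:eps}), and set $b=2\sqrt{\log q}$, so that $2\bar\Phi(b)\leqslant q^{-2}$. We may assume $q>1$, since $\eps(1)\geqslant1$. \medskip

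\emph{Residual features.} With the Kriging weights of the first $m$ points, define
\[
\psi_\theta(x)=\phi_\theta(x)-\sum_{i\leqslant m}w_i(x)\phi_\theta(X_i),\qquad\text{so that }\|\psi_\theta(x)\|^2=v_{m,\theta}(x).
\]
An interpolant can be written $f_\theta=g+\langle u_\theta,\phi_\theta\rangle$ with $g\in\F$ and $\|u_\theta\|=|f_\theta|_\theta$. The weights reproduce $g$, so
\begin{equation} \label{Eq:residual}
f_\theta-s_{m,\theta}=\langle u_\theta,\psi_\theta\rangle .
\end{equation}
For $\xi\in\R^{\mathbb N}$ set $G(x)=\sum_l\xi_l\psi_{\theta,l}(x)$, or $0$ if the series diverges. For $u\in\ell^2$ let $\mathcal N_u=\bigotimes_l\mathcal N(u_l,1)$. Under $\mathcal N_u$, $G(x)$ is normal with mean $\langle u,\psi_\theta(x)\rangle$ and variance $v_{m,\theta}(x)$. Also $\KL(\mathcal N_u\|\mathcal N_0)=\|u\|^2/2$. \medskip

\emph{An exponential moment that is uniform in the scale.} Fix $(\theta,\xi)$. For rational $a>0$ let
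\[
E_a=\big\{(x,y):|a(y-s_m(x))-G(x)|>b\sqrt{v_m(x)}\big\},
\]
and set
\[
\Gamma(\theta,\xi)=k\sup_a\big[(1-e^{-\lambda})P(E_a)-\lambda\widehat P(E_a)\big].
\]
Let $\sigma=\pm1$ be the sign of $y-s_m(x)$, with $\sigma=1$ at $0$. Split $E_a$ into $E_a^+$ and $E_a^-$ according to the sign of $a|y-s_m(x)|-\sigma G(x)$. The set $E_a^+$ increases with $a$ and $E_a^-$ decreases. So the pair $(\lfloor kP(E_a^+)\rfloor,\lfloor kP(E_a^-)\rfloor)$ takes at most $2k+1$ values.

For each level set $J$ of this pair, let $A_J=\bigcap_{a\in J}E_a^+\cup\bigcap_{a\in J}E_a^-$. For $a\in J$ we have $A_J\subset E_a$ and $P(A_J)\geqslant P(E_a)-2/k$. Every fixed set $A$ satisfies
\[
\E e^{-\lambda k\widehat P(A)}=\big(1-(1-e^{-\lambda})P(A)\big)^k\leqslant e^{-k(1-e^{-\lambda})P(A)}.
\]
Summing over $J$ gives $\E e^{\Gamma(\theta,\xi)}\leqslant e^2(2k+1)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
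\begin{equation} \label{Eq:event}
\log\iint e^\Gamma\,d\mathcal N_0\,d\pi\leqslant\log\frac{2k+1}\delta+2 .
\end{equation}

\emph{Change of measure.} Assume (\ref{Eq:event}), and let $\Pi$ and $(f_\theta)$ be given. Choose $R_\theta>|f_\theta|_\theta$ such that $a_\theta=(b+c)\sqrt k/(qR_\theta)$ is rational. Draw $\theta$ from $\Pi$, then $\xi$ from $\mathcal N_{a_\theta u_\theta}$. The divergence of this joint distribution from $\pi\otimes\mathcal N_0$ is at most $\KL(\Pi\|\pi)+k(b+c)^2/(2q^2)$.

By (\ref{Eq:residual}), given $\theta$, the variable $a_\theta(y-s_m(x))-G(x)$ is normal with mean $a_\theta(y-f_\theta(x))$ and variance $v_m(x)$. So each observation belongs to $E_{a_\theta}$ with probability at most $2\bar\Phi(b)\leqslant q^{-2}$. Each point of
\[
B_\theta=\big\{(x,y):|y-f_\theta(x)|>qR_\theta\sqrt{v_m(x)/k}\big\}
\]
belongs to $E_{a_\theta}$ with probability at least $\Phi(c)$. The Donsker--Varadhan inequality $\int\Gamma\,d\rho\leqslant\KL(\rho\|\rho_0)+\log\int e^\Gamma d\rho_0$ now gives
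\[
(1-e^{-\lambda})\Phi(c)\int P(B_\theta)\,\Pi(d\theta)\leqslant\frac{\lambda+(b+c)^2/2}{q^2}+\frac1k\Big(\KL(\Pi\|\pi)+\log\frac{2k+1}\delta+2\Big).
\]
Since $(1-e^{-\lambda})\Phi(c)\geqslant1/3$, letting $R_\theta$ decrease to $|f_\theta|_\theta$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:optimal}]
1. Cut $(0,1)$ into $J=\lfloor n/L\rfloor$ equal cells. Let $K(x,x')$ be $1-1/J$ if $x$ and $x'$ lie in the same cell, and $-1/J$ otherwise. Its Hilbert space consists of the step functions whose $J$ values sum to zero, with the Euclidean norm of these values.

The proportion $w$ of cells without design points tends to $e^{-L}$ in probability. If $w>0$, the interpolant of least norm equals $1-1/w$ on these cells, and its squared norm is $J(1-w)/w$. As $v_m\leqslant1$, on a set of measure $w$ we have
\[
\frac{k\,(1-s_n(x))^2}{S_nv_m(x)}\geqslant\frac k{Jw}\longrightarrow(1-\beta)Le^L>q^2 .
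\]
To make the kernel matrices invertible, add $\eta e^{-|x-x'|}$ with $\eta\leqslant1/J$. We still have $v_m\leqslant1$, and $S_n$ can only decrease. For a fixed design set with $w>0$, let $\eta\to0$. The new component of the interpolant is uniformly $O(\sqrt\eta)$, so the step component converges to the unique interpolant of least norm found above. It remains to take $\eta=\eta_n$ small enough. \medskip

2. Let $X$ be standard normal in $\R^{n+1}$ and $K(x,x')=\langle x,x'\rangle$. Then $s_n=\langle u,\cdot\rangle$ with $u$ in the span of the design set, and $S_n=\|u\|^2$. Moreover $v_n(X)=\langle X,\zeta\rangle^2$, where $\zeta$ is a unit vector orthogonal to that span. Given the design set, $s_n(X)/\sqrt{S_n}$ and $\langle X,\zeta\rangle$ are independent and standard normal. The normal density is at most $(2\pi)^{-1/2}$, so the probability is at most $2q\,\E|\langle X,\zeta\rangle|/\sqrt{2\pi n}\leqslant q/\sqrt n$.
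\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:all_theta}]
There is a distribution $\pi$ giving each point $(e^{j_i/\Lambda})_{i\leqslant r}$, $j\in\mathbb Z^r$, mass at least $\prod_i\frac13(1+|j_i|)^{-2}$. Given $\theta$, let $\theta'$ be the point with $j_i=\lfloor\Lambda\log\theta_i\rfloor$. Then $-\log\pi(\{\theta'\})\leqslant4\sum_i\log(2+\Lambda|\log\theta_i|)$. By (\ref{Eq:order}) and (\ref{Eq:compare}), $|s_{n,\theta}|_{\theta'}^2\,v_{m,\theta'}\leqslant e\,S_{n,\theta}\,v_{m,\theta}$. Apply Theorem \ref{Thm:universal} to the Dirac mass at $\theta'$ and the interpolant $s_{n,\theta}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:unmodified}]
Fix $\theta_0\in\Theta$ and set $m=\lfloor n/2\rfloor$ and $V_n=v_{m,\theta_0}(X)/v_{n,\theta_0}(X)$. Apply Theorem \ref{Thm:universal} to the single kernel $K_{\theta_0}$ and use (\ref{Eq:order}). With probability at least $1-1/n$,
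\[
\sup_{\theta\in\Theta}P\big(t_{n,\theta}^2>Cq^2V_n\big)\leqslant\eps(q)+O(n^{-1}\log n).
\]
If $\alpha=\bar\Phi(q')$, then by (\ref{Eq:miss}) a miss implies $\Pi_n(|t_{n,\theta}|>q')\geqslant1/2$. So it suffices to prove that $(V_n)$ is tight. By Lemma \ref{Lem:trend}, it suffices to bound $a_m-a_n$, where $a_j=\E\log v^0_{j,\theta_0}(X)$. These numbers are nonincreasing. They are finite, as a bump function in (\ref{Eq:dual}) shows.

Cut the cube in half along the first coordinate, and let $\rho$ be the distance from $X$ to the cut. Let $N$ be the number of design points in the half that contains $X$, and $v^*$ the Simple Kriging variance at $X$ based on them. Stretch this half onto the cube. By (\ref{Eq:compare}), $\E\log v^*\geqslant\E a_N-C$.

Let $\chi$ be a smooth bump function of the first coordinate, of radius $\rho$ and equal to $1$ at $X$. The spectral densities show that multiplication by $e^{i\tau x_1}$ has norm $O((1+|\tau|)^s)$ on $\mathcal H_{\theta_0}$. By Fourier inversion, multiplication by $\chi$ has norm $O(\rho^{-s})$. If $f$ vanishes at the $N$ points, then $\chi f$ vanishes at all $n$ points. So (\ref{Eq:dual}) gives $v^*\leqslant C\rho^{-2s}v^0_{n,\theta_0}(X)$.

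Hence $\E[a_N-a_n]\leqslant C$. As $a_N\geqslant a_n$ and $\Prob(N\leqslant m)\geqslant1/2$, we obtain $a_m-a_n\leqslant2C$.
\end{proof}

\section{Proofs of section \ref{Sec:factor}} \label{App:factor}

Fix $\theta_0\in\Theta$ and write $a_n=\E\log v_n^0(X)$. Assumptions \ref{Hyp:compact} and \ref{Hyp:rate} give
\begin{equation} \label{Eq:moments}
0\geqslant a_n\geqslant-\kappa\log(n+1)-C,\qquad\E\big[(\log v_n^0(X))^2\big]=O(\log^2n).
\end{equation}
By Assumption \ref{Hyp:compact} and (\ref{Eq:order}), the functions $\log S_n$, $\log v_n(x)$, $\log v_n^0(x)$, $D_n^0/n$ and $\ell_n$ of $\theta$ have a common deterministic modulus of continuity and bounded oscillation. We refer to this as equicontinuity.

A nonnegative nondecreasing sequence with expectation $O(n^\gamma)$ is almost surely at most $n^{\gamma+o(1)}$, by the Borel--Cantelli lemma along powers of $2$. Apply this to $S_N$ and to $\sum_{n<N}1/v_n^0(X_{n+1})$. With (\ref{Eq:rec}) and the concavity of the logarithm, we get almost surely
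\begin{equation} \label{Eq:growth}
\log S_N\leqslant(\gamma+o(1))\log N,\qquad0\leqslant-D_N^0/N\leqslant(\kappa+o(1))\log N .
\end{equation}

\subsection{Accounting for the determinant}

Let $v^0_{n,-i}$ be the Simple Kriging variance at $X_i$ given the other $n-1$ design points. Define
\[
B_n(\theta)=\frac{D_n^0}n-\frac1n\sum_{i\leqslant n}\log v^0_{n,-i},\qquad
\xi_n(\theta)=\log v_n^0(X_{n+1})-\frac1{n+1}\sum_{i\leqslant n+1}\log v^0_{n+1,-i}.
\]
By (\ref{Eq:rec}),
\begin{equation} \label{Eq:telescope}
n\Big(\frac{D_n^0}n-\frac{D^0_{n+1}}{n+1}\Big)=\frac{D^0_{n+1}}{n+1}-\log v_n^0(X_{n+1})=B_{n+1}-\xi_n .
\end{equation}

\begin{lem} \label{Lem:orth}
For each $n$, let $\mu_n$ be a distribution on $\Theta$ that depends symmetrically on the first $n$ observations. For every integer $p'\geqslant0$, the series $\sum_{n>p'}(n-p')^{-1}\int\xi_n\,d\mu_{n+1}$ converges almost surely.
\end{lem}

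\begin{proof}
Let $\mathcal G_{n+1}$ be generated by the unordered collection of the first $n+1$ observations and by all later observations. By exchangeability, $\int\xi_nd\mu_{n+1}$ has null expectation given $\mathcal G_{n+1}$. All later terms are $\mathcal G_{n+1}$-measurable, so the terms of the series are orthogonal. Their second moments are $O(n^{-2}\log^2n)$ by (\ref{Eq:moments}) and equicontinuity. These are summable against $\log^2n$, so the Rademacher--Menshov theorem applies.
\end{proof}

\begin{lem} \label{Lem:det}
Almost surely, $\sum_{n\leqslant N}n^{-1}\sup_\theta|B_{n+1}(\theta)-\kappa|=o(\log N)$ and $D_N^0/N=-(\kappa+o(1))\log N$.
\end{lem}

\begin{proof}
By equicontinuity we may fix $\theta$. Removing $X_i$ changes $D_n^0$ by $\log v^0_{n,-i}$. So the Efron--Stein inequality and (\ref{Eq:moments}) give $\operatorname{Var}D_n^0=O(n\log^2n)$.

Let $j=\lceil n^{3/4}\rceil$ and let $J$ be a set of $j$ indices. Conditioning on fewer points increases variances, so
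\[
\sum_{i\in J}\log v^0_{n,-i}\leqslant D_n^0-D^0_{\{1,\dots,n\}\setminus J}.
\]
The right side has expectation at most $ja_{n-j}$ and standard deviation $O(\sqrt n\log n)$. Averaging over $J$ yields
\[
B_n\geqslant\frac1n\sum_{l<n}(a_l-a_{n-j})-\zeta_n,\qquad\E|\zeta_n|=O(n^{-1/4}\log n).
\]
The terms with $l\geqslant n-j$ contribute $o(1)$. With $n'=n-j$, the others contribute $\frac{n'}n\int_0^1(a_{\lfloor\beta n'\rfloor}-a_{n'})\,d\beta$. By Fatou's lemma and Assumption \ref{Hyp:rate}, the lower limit of this quantity is at least $\int_0^1\kappa\log(1/\beta)\,d\beta=\kappa$. As $\sum|\zeta_n|/n<\infty$ almost surely,
\[
\sum_{n<N}\frac{(B_{n+1}-\kappa)_-}n=o(\log N).
\]
On the other hand, (\ref{Eq:telescope}), Lemma \ref{Lem:orth} and (\ref{Eq:growth}) give
\[
\sum_{n<N}\frac{B_{n+1}-\kappa}n=-\frac{D_N^0}N-\kappa\log N+O(1)\leqslant o(\log N).
\]
Since $|z|=z+2z_-$, the first assertion follows. The last display then gives the second.
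\end{proof}

\subsection{The full-Bayesian approach}

\begin{proof}[Proof of Theorem \ref{Thm:bayes}]
Set $\Pi_n=\pi$ as long as $S_n=0$, and consider $n$ with $S_n>0$. Here $k$ denotes $n-p$. Let
\[
F_n=-\frac2k\log\int e^{-k\ell_n/2}\,d\pi,\qquad
U_n(\theta)=k\log\frac{S_{n+1}}{S_n}=k\log\Big(1+\frac{t_{n,\theta}(X_{n+1},Y_{n+1})^2}k\Big).
\]
The density of $\Pi_n$ with respect to $\pi$ is $e^{-k(\ell_n-F_n)/2}$. Therefore
\begin{align*}
F_n&=\int\ell_n\,d\Pi_{n+1}+\frac2k\KL(\Pi_{n+1}\|\pi)-\frac2k\KL(\Pi_{n+1}\|\Pi_n),\\
F_{n+1}&=\int\ell_{n+1}\,d\Pi_{n+1}+\frac2{k+1}\KL(\Pi_{n+1}\|\pi).
\end{align*}
By (\ref{Eq:rec}), $k(\ell_{n+1}-\ell_n)=U_n+\log v_n(X_{n+1})-D_{n+1}/(k+1)$. Subtracting, we obtain the identity
\begin{multline} \label{Eq:identity}
\int U_n\,d\Pi_{n+1}+2\KL(\Pi_{n+1}\|\Pi_n)=k(F_{n+1}-F_n)\\
+\int\Big(\frac{D_{n+1}}{k+1}-\log v_n(X_{n+1})\Big)d\Pi_{n+1}+\frac2{k+1}\KL(\Pi_{n+1}\|\pi).
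\end{multline}

\emph{The left side is at least $Z_n^2$.} By the Donsker--Varadhan inequality, it is at least $-2\log\int e^{-U_n/2}d\Pi_n$. The function $\mathcal I(u)=\exp(-\Phi^{-1}(u)^2/2)$ is concave, since $\mathcal I'=-\sqrt{2\pi}\,\Phi^{-1}$. By (\ref{Eq:wallace}) and Jensen's inequality,
\[
\int e^{-U_n/2}\,d\Pi_n\leqslant\int\mathcal I(T_k(t_{n,\theta}))\,d\Pi_n\leqslant\mathcal I\Big(\int T_k(t_{n,\theta})\,d\Pi_n\Big)=e^{-Z_n^2/2}.
\]

\emph{The last term is $o(1)$.} Given $\eta>0$, choose a radius such that every $\ell_n$ varies by at most $2\eta$ on balls of that radius. Such balls centered on the compact support of $\pi$ have mass at least some $c_\eta>0$. Hence $d\Pi_n/d\pi\leqslant e^{\eta n}/c_\eta$ on that support.

\emph{Summation.} By Lemma \ref{Lem:trend}, (\ref{Eq:growth}) and (\ref{Eq:telescope}), the integral on the right of (\ref{Eq:identity}) equals $\int(B_{n+1}-\xi_n)\,d\Pi_{n+1}+o(1)$. The posterior is symmetric in the observations. So we may divide by $k$, sum, and apply Lemmas \ref{Lem:orth} and \ref{Lem:det}:
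\[
\sum_{p<n<N}\frac{Z_n^2}{n-p}\leqslant F_N+\kappa\log N+o(\log N).
\]
Finally $F_N=\ell_N(\theta_0)+O(1)=\log S_{N,\theta_0}-\kappa\log N+o(\log N)$. Thus (\ref{Eq:growth}) gives $\Omega\leqslant\gamma$.

The indicator of a miss is eventually at most $Z_n^2/q_\alpha^2$. The logarithmic averages of these indicators are bounded, so the reverse Fatou lemma gives the bound on $\mathcal C$.
\end{proof}

\subsection{Plug-in approaches}

\begin{proof}[Proof of Theorem \ref{Thm:plugin}]
Fix a large $b$ and $h\in(0,1/2)$. For a large real $u$, set
\[
n=\lfloor e^u\rfloor,\qquad m=\lfloor e^{u-h}\rfloor,\qquad m'=\lfloor e^{u-1}\rfloor .
\]
Write $\Av[w]=\limsup_{T\to\infty}T^{-1}\int_{u_0}^Tw(u)\,du$, which does not depend on $u_0$. For bounded functions of $n$, this is the upper logarithmic average. The event $S_m=0$ has probability $o(1)$, and we discard it. Let $M_j(\theta)=P[t_{j,\theta}^2\wedge b]$. \medskip

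\emph{Step 1: reduction.} The function $z\mapsto\bar\Phi(\sqrt z)$ is convex and decreasing. By (\ref{Eq:miss}) and Jensen's inequality, a miss implies $\int(t_{n,\theta}^2\wedge b)\,d\Pi_n\geqslant q^2$, where $\bar\Phi(q)=\alpha/2+\bar\Phi(\sqrt b)$. As $q\to q_\alpha$ when $b\to\infty$, it suffices to prove that $\Av[\E\int M_n\,d\Pi_n]\leqslant\gamma$. \medskip

\emph{Step 2: the Kriging variance varies slowly.} Let
\[
V=\frac{v_{m',\theta_0}(X)}{v_{n,\theta_0}(X)},\qquad
V'=\sup_\theta\log\frac{v_{m,\theta}(X)}{v_{n,\theta}(X)},\qquad
A=1\wedge(h^{1/4}\sqrt V+V').
\]
The integrals over $u$ telescope, so (\ref{Eq:moments}) gives $\Av[a_{m'}-a_n]\leqslant\kappa$ and $\Av[a_m-a_n]\leqslant\kappa h$ for each $\theta$. By equicontinuity, $V'$ is bounded by an arbitrarily small constant plus a sum over a finite net that does not depend on $h$. With Lemma \ref{Lem:trend} and Markov's inequality, we obtain $\lim_{h\to0}\Av[\E A]=0$. \medskip

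\emph{Step 3: comparison with the growth of $S_n$.} We claim that
\begin{equation} \label{Eq:holdout}
M_n(\theta)\leqslant\frac1h\log\frac{S_{n,\theta}}{S_{m,\theta}}+R\quad\text{for all }\theta,\qquad\text{where } R\geqslant0\text{ and }\lim_{h\to0}\Av[\E R]=0 .
\end{equation}
As $M_n\leqslant b$, only those $\theta$ with $\log(S_{n,\theta}/S_{m,\theta})\leqslant bh$ need attention. Choose $\theta'$ in a fixed finite net such that $e^{-h^2}K_\theta\preceq K_{\theta'}\preceq e^{h^2}K_\theta$. For $m\leqslant j<n$, the function $f=s_{n,\theta}-s_{j,\theta'}$ vanishes at $X_1,\dots,X_m$. By (\ref{Eq:pyth}) and (\ref{Eq:order}),
\[
|f|_{\theta'}^2=|s_{n,\theta}|_{\theta'}^2-S_{j,\theta'}\leqslant(e^{bh+2h^2}-1)\,S_{j,\theta'} .
\]
Apply Theorem \ref{Thm:universal} to null responses, with the kernel $K_{\theta_0}$, the sample sizes $m'<m$, the width $h^{-1/4}$ and $\delta=1/m$. With probability $1-o(1)$, every such $f$ satisfies
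\[
|f(X)|\leqslant C_b\,h^{1/4}\sqrt V\sqrt{S_{j,\theta'}\,v_{j,\theta'}(X)/(j-p)}
\]
outside a set of $P$-probability at most $\eps(h^{-1/4})+o(1)$. This compares the numerators of $t_{n,\theta}$ and $t_{j,\theta'}$. The logarithms of their squared denominators differ by at most $C_bh+V'$. The function $t^2\wedge b$ is bounded, Lipschitz in $t$ and Lipschitz in $\log|t|$. Therefore
\begin{equation} \label{Eq:slow}
M_n(\theta)\leqslant M_j(\theta')+b\,\eps(h^{-1/4})+C_bP[A]+o(1).
\end{equation}

Now $M_j(\theta')$ is the conditional expectation, given the first $j$ observations, of
\[
t_{j,\theta'}(X_{j+1},Y_{j+1})^2\wedge b\leqslant(n+b)\log(S_{j+1,\theta'}/S_{j,\theta'}).
\]
The inequality follows from (\ref{Eq:rec}) and $\log(1+z)\geqslant z/(1+z)$. By the weak law of large numbers for bounded martingale differences, simultaneously over the finite net,
\[
\frac1{n-m}\sum_{j=m}^{n-1}M_j(\theta')\leqslant\frac{n+b}{n-m}\Big(\log\frac{S_{n,\theta}}{S_{m,\theta}}+2h^2\Big)+o_\Prob(1)
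\leqslant\frac1h\log\frac{S_{n,\theta}}{S_{m,\theta}}+C_bh+o_\Prob(1).
\]
Averaging (\ref{Eq:slow}) over $j$ and using Step 2 proves (\ref{Eq:holdout}), since $R$ may be truncated at $b$. \medskip

\emph{Step 4: near-maximizers.} Define
\[
\Delta(u)=\min\ell_n-\min\ell_m+\sup_\theta\Big(\frac{D_{m,\theta}}{m-p}-\frac{D_{n,\theta}}{n-p}\Big).
\]
By the definition of $\ell_n$, for every $\theta$,
\begin{equation} \label{Eq:leader}
0\leqslant\log\frac{S_{n,\theta}}{S_{m,\theta}}\leqslant\ell_n(\theta)-\min\ell_n+\Delta(u).
\end{equation}
In particular $\Delta\geqslant0$. By telescoping, (\ref{Eq:growth}) and Lemma \ref{Lem:det}, $\Av[\min\ell_n-\min\ell_m]\leqslant h(\gamma-\kappa)$ almost surely.

By (\ref{Eq:telescope}) and Lemmas \ref{Lem:trend} and \ref{Lem:orth}, the expression in the supremum equals $\sum_{j=m}^{n-1}B_{j+1}(\theta)/j+o(1)$. This holds uniformly in $\theta$ by equicontinuity. Each $j$ occurs in this sum for a set of $u$ of length $h$. So Lemma \ref{Lem:det} gives $\Av[\Delta]\leqslant h\gamma$ almost surely. The reverse Fatou lemma yields $\Av[\E(b\wedge\Delta/h)]\leqslant\gamma$.

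Integrate (\ref{Eq:holdout}) and (\ref{Eq:leader}) against $\Pi_n$ and use the hypothesis of the theorem. As $M_n\leqslant b$, we get $\Av[\E\int M_n\,d\Pi_n]\leqslant\gamma+\Av[\E R]$. Let $h\to0$.
\end{proof}

\subsection{The Matérn exponent and sharpness}

\begin{proof}[Proof of Proposition \ref{Prop:matern}]
Assumption \ref{Hyp:compact} was checked in Appendix \ref{App:matern}. \medskip

\emph{The inverse moment.} Let $n\geqslant1$ and $h=n^{-1/r}$. Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. The function
\[
f(x')=\chi\Big(\frac{x'-x}h\Big)\prod_{j:\|X_j-x\|<h}\Big(1-\frac{\langle x'-x,X_j-x\rangle}{\|X_j-x\|^2}\Big)
\]
equals $1$ at $x$ and vanishes on the design set. In the variable $(x'-x)/h$, the $j$-th factor has $C^{\lceil s\rceil}$ norm at most $Ch/\|X_j-x\|$ on the unit ball. This norm is submultiplicative up to a constant. Returning to the variable $x'$ multiplies squared $H^s$ norms by at most $h^{r-2s}=h^{-2\nu}$. Thus (\ref{Eq:dual}) and the independence of the $X_j$ give
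\[
\E\frac1{v_n^0(x)}\leqslant Ch^{-2\nu}\Big(1+C\int_{\|z\|<h}\frac{h^2}{\|z\|^2}\,dz\Big)^n\leqslant Cn^{2\nu/r}(1+C'/n)^n .
\]
This is where $r\geqslant3$ is used. \medskip

\emph{The decrease of the variance.} Let $m=\lfloor\beta n\rfloor$, and let $\lambda>1$ satisfy $\lambda^{-r}>\beta$. Shrink the cube towards $X$ by the factor $\lambda$. Outside an event of exponentially small probability, the small cube contains at least $m$ design points. The Simple Kriging variance based on the first $m$ of them is distributed as $v^0_{m,\lambda\theta}(X)$. Since $\log v_n^0\leqslant0$ and $|a_m|=O(\log m)$, it follows that $a_n(\theta)\leqslant a_m(\lambda\theta)+o(1)$.

We compare $\lambda\theta$ with $\theta$ by an argument of Stein \cite[chapter 3]{Ste99}. The ratio of spectral densities $\lambda^{2\nu}\widehat K_{\lambda\theta}/\widehat K_\theta$ is bounded and tends to $1$ at infinity. So for each $\eta>0$ there are $C$ and $\rho$ such that
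\[
\lambda^{2\nu}\widehat K_{\lambda\theta}(\omega)\leqslant(1+\eta)\widehat K_\theta(\omega)+C\,\mathbf 1_{\|\omega\|\leqslant\rho}.
\]
Let $e_\omega(x)=e^{i\langle\omega,x\rangle}$. The weights of $K_\theta$ have mean squared error $\int|e_\omega(x)-\mathsf P_me_\omega(x)|^2\widehat K_{\lambda\theta}(\omega)\,d\omega$ under $K_{\lambda\theta}$. By (\ref{Eq:power}),
\[
\frac{\lambda^{2\nu}v^0_{m,\lambda\theta}(x)}{v^0_{m,\theta}(x)}\leqslant1+\eta+C\int_{\|\omega\|\leqslant\rho}\|e_\omega-\mathsf P_me_\omega\|_\theta^2\,d\omega .
\]
The integrand is bounded and tends to $0$ almost surely. Hence $a_m(\lambda\theta)\leqslant a_m(\theta)-2\nu\log\lambda+o(1)$. Thus $\liminf(a_m(\theta)-a_n(\theta))\geqslant2\nu\log\lambda$. Letting $\lambda^r\to1/\beta$ completes the proof of Assumption \ref{Hyp:rate}. \medskip

\emph{Smooth functions.} Extend $d$ to an element of $H^a(\R^r)$ and cut its Fourier transform at frequency $n^{1/r}$. This gives $d=d_1+d_2$ with $\|d_1\|_{H^s}^2=O(n^{2(s-a)/r})$ and $\|d_2\|_{L^2}^2=O(n^{-2a/r})$. As $\sqrt{S_n}$ is a seminorm of the responses, Lemma \ref{Lem:white} yields
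\[
\E S_n\leqslant C\|d_1\|_{H^s}^2+Cn^{1+2\nu/r}\|d_2\|_{L^2}^2=O(n^{1+2(\nu-a)/r}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:sharp}]
In the second case, draw the path independently of the design set. In both cases the responses are then centered Gaussian given the design set, with some covariance matrix $\Sigma'$. Let $D_N'$ be defined like $D_N$ with $\Sigma'$ in place of $\Sigma$, and let $k=N-p$.

In the first case $D'_N=\log|H\trans H|$ is bounded below, and we set $\kappa'=0$. In the second, set $\kappa'=2a/r$. Proposition \ref{Prop:matern} and Lemmas \ref{Lem:trend} and \ref{Lem:det}, applied to the kernel of smoothness $a$, give $D_N'/k=-(\kappa'+o(1))\log N$.

Given the design set, $S_N=\sum_{i\leqslant k}\lambda_iG_i^2$, where the $G_i$ are independent standard normal and $\prod_i\lambda_i=e^{D_N'-D_N}$. By the inequality of arithmetic and geometric means,
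\[
\log S_N\geqslant\log k+\frac{D_N'-D_N}k+\frac1k\sum_{i\leqslant k}\log G_i^2 .
\]
Along powers of $2$, the last term is almost surely bounded, by Chebyshev's inequality and the Borel--Cantelli lemma. As $S_N$ is nondecreasing, $\log S_N\geqslant(1+\kappa-\kappa'-o(1))\log N$ almost surely.

By (\ref{Eq:wallace}) and (\ref{Eq:rec}), $Z_n^2\geqslant(n-p-\frac12)\log(S_{n+1}/S_n)$. Hence $\Omega\geqslant1+\kappa-\kappa'$ almost surely. In the second case this holds for almost every path, by Fubini's theorem.

The reverse inequality is Theorem \ref{Thm:bayes}. In the second case we also use Proposition \ref{Prop:matern}: the paths belong to $H^{a'}$ for every $a'<a$, because the spectral density of the process is integrable against $\|\omega\|^{2a'}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS06} A. Ambroladze, E. Parrado-Hernández and J. Shawe-Taylor. Tighter PAC-Bayes bounds. \emph{NIPS}, 2006.
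\bibitem{BDOS01} J. O. Berger, V. De Oliveira and B. Sansó. Objective Bayesian analysis of spatially correlated data. \emph{J. Amer. Statist. Assoc.} 96:1361--1374, 2001.
\bibitem{Cat07} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem{CBL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{GWB18} M. Gu, X. Wang and J. O. Berger. Robust Gaussian stochastic process emulation. \emph{Ann. Statist.} 46:3038--3066, 2018.
\bibitem{Jab24} E. Jaber, V. Blot et al. Conformal approach to Gaussian process surrogate evaluation with coverage guarantees. arXiv:2401.07733, 2024.
\bibitem{Kar21} T. Karvonen. Estimation of the scale parameter for a misspecified Gaussian process model. arXiv:2110.02810, 2021.
\bibitem{KO26} T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.
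\bibitem{KWTOS20} T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. \emph{SIAM/ASA J. Uncertain. Quantif.} 8:926--958, 2020.
\bibitem{KZSS21} F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{NeurIPS}, 2021.
\bibitem{LST02} J. Langford and J. Shawe-Taylor. PAC-Bayes \& margins. \emph{NIPS}, 2002.
\bibitem{LS25} K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv preprint, 2025.
\bibitem{Mal22} N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem{Mur18} J. Muré. A comprehensive Bayesian treatment of the Universal Kriging model with Matérn correlation kernels. arXiv:1801.01007, 2018.
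\bibitem{Mur19} J. Muré. Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. \emph{ESAIM Probab. Stat.} 23, 2019.
\bibitem{PV25} A. Pion and E. Vazquez. Design-marginal calibration of Gaussian process predictive distributions: Bayesian and conformal approaches. arXiv:2512.05611, 2025.
\bibitem{Ste99} M. L. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.
\bibitem{Wal59} D. L. Wallace. Bounds on normal approximations to Student's and the chi-square distributions. \emph{Ann. Math. Statist.} 30:1121--1130, 1959.
\bibitem{Wen05} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}

\end{document}
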